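# Worst-Case Excess Error of Two-Class Naïve Bayes, up to Constants, for Every Dependency Structure of Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two classes with strictly positive distributions on $n$ binary features. We fix the dependencies within each class, given by the partial $Q$ statistics, and let the marginal probabilities vary. We determine the largest difference between the error of Naïve Bayes, built from the true marginals, and the Bayes error. The upper and lower bounds agree up to absolute constants for every $n$ and every such choice of dependencies. For pairwise (Ising) dependencies the answer, capped at 1, is a sum of three terms: the squared spectral norm of the $Q$ matrix of one class, its largest row norm, and the Frobenius norm of the difference between the two $Q$ matrices.

**Keywords**

Naïve Bayes classifier; Feature dependency; Excess error; $Q$ statistic; Spectral independence

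## I. Introduction

The Naïve Bayes classifier (NB) treats the features as independent within each class. Let an object $x\in\{0,1\}^n$ come from class $\omega_1$ or $\omega_2$, with prior probabilities $\pi_1,\pi_2$ and probability mass functions (pmfs) $P_1,P_2$. The Bayes classifier compares $\pi_1P_1(x)$ with $\pi_2P_2(x)$ and has the minimum error, $E_B$. NB replaces each pmf by the product of its marginals and has error $E$. We ask how much a given pattern of dependency can cost, the cost being $\Delta E=E-E_B$.

NB can be optimal despite strong dependencies [8, 15], and Zhang [17] attributes this to dependencies that cancel. The following results are closest to ours.

- For two binary features and equiprobable classes, equal class-conditional covariances make NB optimal [12].
- The loss of NB can be bounded through the discrepancy between each pmf and its approximation [9]. With many features, this discrepancy may be large even when $\Delta E$ is small.
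- For Gaussian classes with a common covariance, the loss is controlled by the condition number of the correlation matrix [4].
- For Ising classes with common interactions the Bayes rule is linear. For certain classes with different interactions, $\Delta E$ stays bounded away from zero as $n$ grows [3].

Our starting point is the study of Kuncheva and Hoare [13]. They bound $\Delta E$ in terms of Yule's $Q$ for two features and equiprobable classes, assuming independence in one class. Their simulations suggest that two features with similar $Q$ in both classes do little harm. They look experimentally for a counterpart with more features, and point to the absence of an accepted measure of dependency as the main obstacle. They also suggest that differences between the dependencies may matter more than their sizes.

Here we determine the worst-case relationship for any number of features. The statistic $Q$ separates dependency from the marginals, so we can hold the former fixed and maximise $\Delta E$ over the latter. Theorem 1 finds this supremum, up to absolute constants, for the dependencies of any two strictly positive pmfs, including interactions of every order. For pairwise dependencies with matrices $\mathbf Q_1,\mathbf Q_2$ of partial $Q$ statistics, it becomes

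$$
\sup\Delta E\;\asymp\;\min\Big\{1,\ \|\mathbf Q_1\|^2+\|\mathbf Q_1\|_{\rm row}+\|\mathbf Q_1-\mathbf Q_2\|_F\Big\}. \tag{1}
$$

The three norms are the spectral norm, the largest Euclidean norm of a row, and the Frobenius norm. The lower bound holds for each pair of matrices, and already with equal priors.

Section II defines the measures of dependency and proves the general result. Section III derives (1) and gives examples. Section IV concludes.

## II. Error-dependency relationship for two classes and $n$ binary features

All pmfs are strictly positive and $n\ge2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\nabla f$ is the coefficient vector of an affine function $f$.

### A. Dependencies between features

Choose two features and fix the values of all the others. If $\gamma$ is the odds ratio of the resulting $2\times2$ table, its *partial $Q$ statistic* is $(\gamma-1)/(\gamma+1)$. Two pmfs have the same partial $Q$ statistics exactly when their log ratio is affine, that is, when one is a *tilt* of the other:

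$$P^\theta(x)\propto P(x)e^{\theta\cdot x},\qquad \theta\in\mathbb R^n .$$

We call the family $\mathcal S$ of all tilts of $P$ a *dependency structure*. By the standard theory of exponential families, $\mathcal S$ has exactly one member $P_m$ with any given marginals $m\in(0,1)^n$. Let $\Pi_m$ be the product pmf with these marginals.

Put $v_i=m_i(1-m_i)$, $D=\operatorname{diag}(v_i)$ and $\xi_i=(x_i-m_i)/\sqrt{v_i}$. Let $R$ be the correlation matrix of $P_m$ and $\Sigma=D^{1/2}RD^{1/2}$ its covariance matrix. Write $N=R-I$, with columns $N_i$. We use two measures of the size of the dependency and one measure of the difference between two structures:

$$
Y=\sup_m\|N\|,\qquad Z=\sup_m\max_i|N_i|,\qquad T=\sup_m\frac12\sum_x|P_{1,m}(x)-P_{2,m}(x)|. \tag{2}
$$

Clearly $Z\le Y$. A bound on $Y$ is a two-sided form of spectral independence under all external fields [1, 2].

For two features, the Cauchy–Schwarz inequality gives $v_i\ge(\sqrt{P(00)P(11)}+\sqrt{P(01)P(10)})^2$, with equality at uniform marginals. The absolute correlation is therefore largest there, and

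$$Y=Z=\big|\tanh(\tfrac14\log\gamma)\big|. \tag{3}$$

This is the absolute value of Yule's coefficient of colligation [16].

Conditioning on the values of some features gives a structure on the remaining ones, which we call a *section*. Its members are limits of tilts, so its $Y$ and $Z$ are no larger than those of $\mathcal S$. Swapping the codes 0 and 1 of a feature changes none of the measures or errors.

### B. Bayes error and Naïve Bayes error

Let $p$ and $q$ be the marginals of $P_1$ and $P_2$, and define

$$\Lambda=\log\frac{P_1}{P_2},\qquad L=\log\frac{\Pi_p}{\Pi_q},\qquad g=L-\Lambda,\qquad \tau=\log\frac{\pi_2}{\pi_1}.$$

NB chooses $\omega_1$ when $L\ge\tau$, and the Bayes classifier does so when $\Lambda\ge\tau$. Thus $\Delta E$ is the sum of $|\pi_1P_1(x)-\pi_2P_2(x)|$ over the points where they disagree. We call $g$ the *score error* of the pair $(P_1,P_2)$. The NB weights $w=\nabla L$ are $w_i=\operatorname{logit}p_i-\operatorname{logit}q_i$.

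Given structures $\mathcal S_1,\mathcal S_2$, let $W$ be the supremum of $\Delta E$ over $P_1\in\mathcal S_1$, $P_2\in\mathcal S_2$ and all priors. Let $W_=$ be the supremum with equal priors.

### C. Dependency-error relationship

**Theorem 1.** For any two dependency structures on $n$ binary features,

$$W_=\;\asymp\;W\;\asymp\;\min\{1,\ Y^2+Z+T\},$$

where $Y$ and $Z$ are computed for $\mathcal S_1$.

The main work concerns equal structures, so in Subsections D–F both classes belong to the same $\mathcal S$. Then $\Lambda$ and $g$ are affine. If $Y=0$, applying (3) to sections shows that the features are independent, and $\Delta E=0$. We therefore assume $Y>0$.

We will use a standard decoupling fact. A symmetric matrix $M$ with zero diagonal admits a partition $A,B$ of its indices such that

$$\|M_{BA}\|\ge\|M\|/2. \tag{4}$$

Indeed, $z^TMz$ is the mean of $4z_B^TMz_A$ over uniformly random partitions, and $|z_A||z_B|\le|z|^2/2$.

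### D. Weighted sums of weakly dependent features

Assume in this subsection that $Y\le1/2$. Put $|z|_m^2=\sum_iv_iz_i^2$, so that the variance of $z\cdot x$ under $P_m$ lies between $|z|_m^2/2$ and $2|z|_m^2$. A change of $t$ in $\operatorname{logit}m_i$ changes $v_i$ by a factor of at most $e^{|t|}$.

We also use the angles $\alpha_i=2\arcsin\sqrt{m_i}$. They satisfy $d\alpha_i=dm_i/\sqrt{v_i}=\sqrt{v_i}\,d\operatorname{logit}m_i$. Since $dm=\Sigma\,d\theta$,

$$d\alpha=RD^{1/2}d\theta,\qquad d\operatorname{logit}m=d\theta+D^{-1/2}ND^{1/2}d\theta. \tag{5}$$

For marginals $p,q$, put $\delta=\alpha(p)-\alpha(q)$ and $\rho=|\delta|$. From $m_i=(1-\cos\alpha_i)/2$ and $\sqrt{v_i}=(\sin\alpha_i)/2$ we get

$$|p_i-q_i|\le\sqrt{v_i(p)}\,|\delta_i|+\delta_i^2/4,\qquad \big|\sqrt{v_i(p)}-\sqrt{v_i(q)}\big|\le|\delta_i|/2. \tag{6}$$

**Lemma 1.**

(i) Tilting in one feature, or conditioning on it, changes the logit of each other marginal by at most $4\operatorname{artanh}Z\le\log9$.

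(ii) Every member of $\mathcal S$ satisfies $|N_i|\le6Z\sqrt{v_i}$.

(iii) If $\|z\|_\infty\le1$ and $Z|z|_m\le1/20$, tilting $P_m$ by $z$ changes each logit by at most 2, and moves $\alpha$ by a distance $\lesssim|z|_m$.

*Proof.* The marginal odds ratio $\gamma_{ij}$ is unchanged by tilts in features $i$ and $j$. Making these two marginals uniform and using (3) gives $|\log\gamma_{ij}|\le4\operatorname{artanh}Z$. Let $m^0,m^1$ be the marginals given $x_i=0,1$. They do not depend on $\theta_i$. The logits of $m^0_j$ and $m^1_j$ differ by $\log\gamma_{ij}$, and $m_j$ lies between $m_j^0$ and $m_j^1$. This proves (i).

Next,

$$|N_i|^2=v_i\sum_{j\ne i}(m_j^1-m_j^0)^2/v_j. \tag{7}$$

Comparison with the tilt in feature $i$ for which $v_i=1/4$ proves (ii).

For (iii), follow the tilts $sz$, $0\le s\le1$. While no logit has changed by more than 2, (5) and (ii) bound the speed of each logit by $1+6eZ|z|_m<2$. Hence no change reaches 2. The bound for $\alpha$ follows from (5). ∎

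The next lemma is a form of the entropic independence theorem of Anari et al. [1]. We include the short proof.

**Lemma 2.** For every affine $f$, $\ \mathbb E_{P_p}e^f\le(\mathbb E_{\Pi_p}e^{2f})^{1/2}$.

*Proof.* As functions of $m$, the divergences $\mathrm{KL}(P_m\|P_p)$ and $\mathrm{KL}(\Pi_m\|\Pi_p)$ vanish at $p$ together with their gradients. Their Hessians are $\Sigma^{-1}$ and $D^{-1}$, so the first divergence is at least half the second. If $P_m\propto P_pe^f$, then

$$\log\mathbb E_{P_p}e^f=f(m)-\mathrm{KL}(P_m\|P_p)\le f(m)-\tfrac12\mathrm{KL}(\Pi_m\|\Pi_p)\le\tfrac12\log\mathbb E_{\Pi_p}e^{2f}.\qquad∎$$

We record three consequences. First,

$$\mathbb E_{P_m}e^{z\cdot(x-m)}\le e^{C|z|_m^2}\qquad\text{if }\|z\|_\infty\le1. \tag{8}$$

By scaling, the $L^4$ norm of $z\cdot(x-m)$ is $\lesssim|z|_m+\|z\|_\infty$ for every $z$. Second, the Paley–Zygmund inequality applied to $f^2$ now gives, for affine $f$,

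$$P_m\big(|f|\ge c|\nabla f|_m\big)\ge c\qquad\text{if }\|\nabla f\|_\infty\lesssim|\nabla f|_m. \tag{9}$$

Third, Markov's inequality for $e^{-L/4}$ under $P_1$ and for $e^{L/4}$ under $P_2$ gives

$$E\le\big(\pi_1^{3/4}\pi_2^{1/4}+\pi_1^{1/4}\pi_2^{3/4}\big)\Big(\sum_x\sqrt{\Pi_p\Pi_q}\Big)^{1/2}\le\prod_i\cos^{1/2}(\delta_i/2)\le e^{-\rho^2/16}. \tag{10}$$

Although $P_m$ may be far from $\Pi_m$, their characteristic functions are uniformly close.

**Lemma 3.** For all $m$ and all $z\in\mathbb R^n$, $\ |\mathbb E_{P_m}e^{\mathrm iz\cdot x}-\mathbb E_{\Pi_m}e^{\mathrm iz\cdot x}|\lesssim Y$.

*Proof.* We use a maximum principle for the operator

$$\mathcal L=\sum_kv_k^{-1}\big(\partial_k^2-(1-2m_k)\partial_k\big),\qquad\partial_k=\partial/\partial\theta_k,$$

which is suggested by stochastic localisation [5]. The identity $(x_k-m_k)^2-v_k=(1-2m_k)(x_k-m_k)$ shows that $\mathcal L\,\mathbb E_{P^\theta}f=0$ for every $f$. In particular $\mathcal Lm_j=0$. The chain rule therefore gives, for smooth $G(m)$,

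$$\mathcal LG=\sum_{j,l}\frac{\partial^2G}{\partial m_j\partial m_l}\sqrt{v_jv_l}\,(R^2)_{jl}.$$

Put $a_j=e^{\mathrm iz_j}-1$, $F=\prod_j(1+a_jm_j)$ and $V=\sum_j|a_j|^2v_j$. Then $F=\mathbb E_{\Pi_m}e^{\mathrm iz\cdot x}$, and

$$\mathcal LF=\sum_{j\ne l}H_{jl}(R^2-I)_{jl},\qquad H_{jl}=\sqrt{v_jv_l}\,a_ja_l\prod_{k\ne j,l}(1+a_km_k).$$

Set $H_{jj}=0$. Since $|1+a_km_k|^2=1-|a_k|^2v_k$, we have $\|H\|_F\le Ve^{1-V/2}$.

For any partition $A,B$, the block $H_{AB}$ has rank at most one. Its contribution to $\mathcal LF$ is thus at most $\|H\|_F\|R^2-I\|\le3Y\|H\|_F$ in modulus. Averaging over partitions gives, for an absolute constant $K$,

$$|\mathcal LF|\le12YVe^{1-V/2}\le KY\,V/(1+V)^2 .$$

Since $(R^2)_{jj}\ge1$, we also have $\mathcal LV\le-2V$. By concavity, $\mathcal L\big(V/(1+V)\big)\le-2V/(1+V)^2$.

For a complex $\zeta$ of modulus one, consider

$$\Omega=\operatorname{Re}\big[\zeta(\mathbb E_{P^\theta}e^{\mathrm iz\cdot x}-F)\big]-KY\,V/(1+V).$$

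If all $a_j$ vanish, then $\Omega=0$. Otherwise $\mathcal L\Omega>0$, so $\Omega$ has no local maximum in $\mathbb R^n$.

The function $\Omega$ extends continuously to $[-\infty,\infty]^n$. On each face it has the same form, for a section and another $\zeta$, so the same alternative holds there. It vanishes at the vertices. Hence $\Omega\le0$ for every $\zeta$. ∎

**Lemma 4.** Let $w\in\mathbb R^n$, $u>0$ and $V_m(u)=\sum_iv_i\min\{1,w_i^2/u^2\}$. For all real $t$ and $r\ge1$,

$$P_m(|w\cdot x-t|\le ru)\lesssim r\Big(\frac1{1+\sqrt{V_m(u)}}+Y\Big).$$

*Proof.* We use Esseen's form of the Kolmogorov–Rogozin inequality [11]. A sum of independent variables $X_i$ lies in any interval of length $u$ with probability at most $C(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/u^2\})^{-1/2}$, where $X_i'$ is an independent copy of $X_i$.

The function $k(s)=(\sin s/s)^2$ is at most $\min\{1,s^{-2}\}$. Hence $k((w\cdot x-t)/u)$ has mean $\lesssim1/(1+\sqrt{V_m(u)})$ under $\Pi_m$. As $k$ is the Fourier transform of a probability density, Lemma 3 shows that its mean under $P_m$ differs from this by $O(Y)$. Finally, $k\ge1/2$ on $[-1,1]$. This proves the case $r=1$, and covering by intervals proves the rest. ∎

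**Lemma 5.** For any set $A$ of features, put

$$\kappa=Y|\delta_A|+Z\sum_{i\notin A}|p_i-q_i|+Z\rho(1+\rho).$$

The score error satisfies $\|\nabla g\|_\infty\lesssim Z\rho$, $\ |\nabla g|_p\lesssim\kappa$ and $|g(p)|\lesssim\rho\kappa$. The same bounds hold with $q$ in place of $p$.

*Proof.* Follow the path $\alpha(m)=\alpha(q)+s\delta$, $0\le s\le1$, on which $\dot m=D^{1/2}\delta$. The derivatives of $\log\Pi_m(x)$ and $\log P_m(x)$ are $(x-m)^TD^{-1}\dot m$ and $(x-m)^T\Sigma^{-1}\dot m$. Therefore

$$g(x)=\int_0^1(x-m)\cdot\eta\,ds,\qquad\eta=D^{-1/2}M\delta,\qquad M=I-R^{-1}=R^{-1}N.$$

The matrix $M$ is symmetric, $\|M\|\le2Y$, and $|M_i|\le12Z\sqrt{v_i}$ by Lemma 1. Hence

$$\|\eta\|_\infty\le12Z\rho,\qquad|\eta|_m=|M\delta|\le2Y|\delta_A|+12Z\sum_{i\notin A}|\dot m_i|.$$

Each $m_i$ is monotone along the path, so $\int|\eta|_m\,ds\lesssim\kappa$. Applying (6) to the pair $m,p$ gives

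$$|\eta|_p\le|\eta|_m+\rho\|\eta\|_\infty,\qquad|(p-m)\cdot\eta|\le\rho|\eta|_m+\rho^2\|\eta\|_\infty.$$

Integration proves the bounds for $p$. Those for $q$ follow by symmetry. ∎

Suppose that the two pmfs differ by a tilt in a single feature $k$, and let $A$ consist of the other features. By (5), $d\alpha_j=N_{jk}\,d\alpha_k$ for $j\in A$ along this tilt. Together with Lemma 5, this gives

$$|\delta_A|\le Z|\delta_k|,\qquad\mathbb E_{P_1}g^2+\mathbb E_{P_2}g^2\lesssim Z^2\delta_k^2\lesssim Z^2. \tag{11}$$

### E. An upper bound on the NB error

**Theorem 2.** If both classes belong to $\mathcal S$, then $\Delta E\lesssim Y^2+Z$ for all marginals and priors.

*Proof.* We may assume that $Y$ is below a small absolute constant. If $\rho>Y^{-1/5}$, the claim follows from (10). So let $\rho\le Y^{-1/5}$, which makes $Y(1+\rho)^3$ small.

Where the classifiers disagree, both $|L-\tau|$ and $|\Lambda-\tau|$ are at most $|g|$. The loss at such a point is at most $\min\{P_1,P_2\}(e^{|g|}-1)$. Hence, for any function $f$,

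$$\Delta E\le\mathbb E_{P_1}[e^{-f}\varphi]+\mathbb E_{P_2}[e^{f}\varphi],\qquad\varphi=|g|e^{|g|}\,\mathbf 1\{|L-\tau|\le|g|\}. \tag{12}$$

Take $f=\varepsilon z\cdot(x-\bar m)$, where $\bar m=(p+q)/2$, $z_i=(p_i-q_i)/v_i(\bar m)$, and $\varepsilon\le1/8$ is a small constant. By symmetry it suffices to bound the first term of (12).

We have $\|z\|_\infty\le4$. Put $\chi=z\cdot(p-q)$. At the point $\bar m+t(p-q)/2$, $|t|\le1$, concavity places $v_i$ between $(1-|t|)v_i(\bar m)$ and $2v_i(\bar m)$. Thus $|z|_p^2\le2\chi$, and integrating $dm_i/\sqrt{v_i}$ gives $\chi\asymp\rho^2$.

Let $u=\max\{\|\nabla g\|_\infty,|\nabla g|_p,|g(p)|\}$. We may assume $u>0$. Lemma 5, with $A$ containing all features, gives

$$u\lesssim Y(1+\rho)^3, \tag{13}$$

so $u\le1/4$. Splitting according to $(r-1)u<|g|\le ru$, we obtain

$$\mathbb E_{P_1}[e^{-f}\varphi]\le\sum_{r\ge1}ru\,e^{ru-(r-1)/2}\sum_\pm\mathbb E_{P_1}\big[e^{-f\pm g/(2u)}\mathbf 1\{|L-\tau|\le ru\}\big].$$

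The affine functions $-f\pm g/(2u)$ have coefficients of size at most 1. By (8), for small enough $\varepsilon$,

$$\mathbb E_{P_1}e^{-f\pm g/(2u)}\lesssim e^{-\varepsilon\chi/2+C\varepsilon^2\chi}\le e^{-c\rho^2}.$$

Their coefficient vectors have $|\cdot|_p$-norm $\lesssim1+\rho$. By Lemma 1(iii), tilting $P_1$ by either function changes the variances by at most a constant factor. Apply Lemma 4 to these two tilts and sum over $r$. With $V=V_p(u)$ computed from the NB weights,

$$\mathbb E_{P_1}[e^{-f}\varphi]\lesssim e^{-c\rho^2}\Big(\frac u{1+\sqrt V}+uY\Big). \tag{14}$$

It remains to show that a large score error forces a large $V$. Let $A=\{i:|w_i|\le u\}$. For $i\in A$ we have $\delta_i^2\lesssim v_i(p)w_i^2$, so $|\delta_A|\lesssim u\sqrt V$. By (6), $\sum_{i\notin A}|p_i-q_i|\le\rho\sqrt V+\rho^2$. Lemma 5 with this $A$ yields

$$\frac u{1+\sqrt V}\lesssim(1+\rho)Yu+(1+\rho)^3Z.$$

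By (13), the right-hand side of (14) is therefore $\lesssim e^{-c\rho^2}(1+\rho)^4(Y^2+Z)\lesssim Y^2+Z$. ∎

### F. A lower bound on the NB error

**Theorem 3.** Every structure $\mathcal S$ contains $P_1,P_2$ for which, with equal priors, $\Delta E\gtrsim\min\{1,Y^2+Z\}$.

*Proof.* We count only strict disagreements. Let $W^\circ$ be the supremum over $P_1,P_2\in\mathcal S$ of

$$\tfrac12\sum_{x:\,L(x)\Lambda(x)<0}|P_1(x)-P_2(x)|.$$

This sum is at most $\Delta E$. A strict disagreement in a section persists for the tilts that approximate it, so $W^\circ$ is at least its value for any section. In Steps 2 and 3 we assume $n\ge3$ and $Y\le y_0$, where the absolute constant $y_0<1/6$ is chosen last.

*Step 1: two features.* Recode so that $\gamma>1$, and give $P_1$ uniform marginals. Then $P_1(11)=(1+Y)/4$ and $\Pi_p(11)=1/4$. Take $q_1=1/4+Y/8$ and let $q_2\to1$. Both $P_2(11)$ and $\Pi_q(11)$ tend to $q_1$. Hence $W^\circ\ge Y/16$, which proves the theorem for $n=2$.

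*Step 2: $W^\circ\gtrsim Z$.* By (7) and Lemma 1(i), there are $P=P_m$ and $k$ with $m_k=1/2$ and $|N_k|\gtrsim Z$. Choose $l\ne k$ with the smallest $|N_{lk}|$, and recode so that $m_l\ge1/2$. The set $A$ of the other $n-2$ features satisfies $\sum_{j\in A}N_{jk}^2\gtrsim Z^2$.

Let $P_2$ be the tilt of $P$ in feature $l$ that equals $\frac34P$ on $\{x_l=1\}$. Let $P_1=(1+t\xi_k)P$, which is a tilt in feature $k$. For $j\in A$ we have $p_j=m_j+t\sqrt{v_j}N_{jk}$. By the triangle inequality, one of $t=\pm1/4$ gives

$$\sum_{j\in A}(p_j-q_j)^2/v_j\gtrsim Z^2.$$

Recode feature $k$ so that this value is $t=-1/4$. Then $\Lambda=0$ on $\mathcal C=\{x_k=x_l=1\}$.

Lemma 1(i) shows that $P(\mathcal C)\gtrsim1$ and $\|w_A\|_\infty\lesssim Z$. It also shows that, for each $j\in A$, the logits under $P$, $P_1$, $P_2$ and $P(\cdot\mid\mathcal C)$ are within a constant of one another. Hence $\sum_{j\in A}v_jw_j^2\gtrsim Z^2$, and the same holds with the variances given $\mathcal C$. By (9) in this section, there are a sign $\sigma$ and a constant $c_1>0$ such that

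$$P(\mathcal C\cap\{\sigma L\ge c_1Z\})\ge c_1.$$

Now adjust $t$ so that $1+t=\frac34e^{-\sigma\varepsilon Z}$. On $\mathcal C$ we get $\Lambda=-\sigma\varepsilon Z$. The score $L$ changes there by $-\sigma\varepsilon Z$ plus a score error, whose $L^2(P)$ norm is $\lesssim\varepsilon Z^2$ by (11). For a small constant $\varepsilon$, Chebyshev's inequality leaves $\sigma L>0$ on a subset of $\mathcal C$ of probability at least $c_1/2$. There $L\Lambda<0$ and $|P_1-P_2|\gtrsim ZP$, as required.

*Step 3: $W^\circ\gtrsim Y^2$.* By Step 2 we may assume $Z\le Y^2$. We first construct a pair for which NB puts weight of order $Y$ on features that the Bayes classifier ignores.

Choose $P=P_m$ with $\|N\|\ge Y/2$. By (4) there are a partition $A,B$ and a unit vector $a$ supported on $A$ such that $b=N_{BA}a$ satisfies $Y/4\le|b|\le Y$. Put $U=a\cdot\xi$. Reveal $\lceil|B|/2\rceil$ features of $B$ in uniformly random order, as in [5]. Let $B'$ be the revealed set and $h=\mathbb E_P[U\mid x_{B'}]$.

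At any stage, mark conditional quantities by a prime. Revealing $x_j$ changes the conditional mean of $U$ by an increment with variance $\operatorname{Cov}'(U,x_j)^2/v_j'$. The sum of these variances over the unrevealed $j\in B$ is at most $Y^2\sum_ia_i^2v_i'/v_i$, whose expectation is at most $Y^2$. At each stage there are at least $\lceil|B|/2\rceil$ candidates for $j$. Orthogonality of martingale increments thus shows that $\mathbb E_Ph^2$ is at most $Y^2$ on average over $B'$.

The average of $|b_{B'}|^2$ is at least $Y^2/32$. So some $B'$ has $|b_{B'}|^2-\mathbb E_Ph^2/64\ge Y^2/64$, and consequently

$$|b_{B'}|\ge Y/8,\qquad\mathbb E_Ph^2\le64Y^2.$$

Let $S=b_{B'}\cdot\xi/|b_{B'}|$. Then $|\nabla S|_m=1$, and $\|\nabla S\|_\infty\le48$ by Lemma 1(ii). Also $\mathbb E_Ph=0$ and $\mathbb E_P[hS]=|b_{B'}|$. For small $t>0$, (8) bounds the $L^2$ norm of $e^{tS}-1-tS$ by $Ct^2$. Fix a small constant $t$ and put $P^*\propto Pe^{tS}$. Then

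$$\mathbb E_{P^*}U=\frac{\mathbb E_P[he^{tS}]}{\mathbb E_Pe^{tS}}\ge\tfrac12\big(tY/8-Ct^2Y\big)\gtrsim Y.$$

Let $\Lambda,g,w,\rho$ refer to the pair $(P^*,P)$. By Lemma 1(iii), its logits differ by at most 2 and $\rho\lesssim1$. Since $\Lambda$ does not involve the features in $A$,

$$|\nabla g|_m^2\ge\sum_{i\in A}v_iw_i^2\gtrsim\sum_{i\in A}(m_i^*-m_i)^2/v_i\ge(\mathbb E_{P^*}U)^2\gtrsim Y^2.$$

On the other hand, Lemma 5 gives $\|\nabla g\|_\infty\lesssim Z\le Y^2$.

We now move the decision boundary through the points where $g$ is large. Take any feature $k$, recoded so that $m_k\ge1/2$. For small $y_0$, its contribution to $|\nabla g|_m^2$ is at most half of the total. Apply Lemma 1(i) and (9) in the section $x_k=1$, and note that $\mathbb E_P\Lambda^2\lesssim1$. We obtain constants $c_2\in(0,1)$ and $K$ such that

$$\mathcal G=\{x_k=1,\ |g|\ge c_2Y,\ |\Lambda|\le K-1\}\quad\text{has}\quad P(\mathcal G)\ge c_2.$$

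For $s\in[0,2K]$, tilt $P^*$ and $P$ in feature $k$ to obtain pmfs $P_1$ and $P_2$ that equal $e^{-K}P^*$ and $e^{-s}P$ on $\{x_k=1\}$. On this set their scores are

$$\Lambda_s=\Lambda-K+s,\qquad L_s=\Lambda_s+g+g_s,$$

where $g_s$ is the sum of the score errors of $(P_1,P^*)$ and $(P,P_2)$. Since $P\le e^KP^*$ on $\mathcal G$, (11) gives $\mathbb E_P[g_s^2\mathbf 1_{\mathcal G}]\lesssim Z^2\le Y^4$.

Consider the pairs $(x,s)\in\mathcal G\times[0,2K]$ for which $\Lambda_s(x)$ has the sign opposite to $g(x)$ and $c_2Y/4\le|\Lambda_s(x)|\le c_2Y/2$. Under $P\times ds$ they have measure at least $c_2^2Y/4$. Those with $|g_s(x)|\ge c_2Y/2$ have measure $\lesssim Y^2$. For small $y_0$, the remaining pairs have measure $\gtrsim Y$. At each of them $L_s\Lambda_s<0$ and $|P_1-P_2|\gtrsim YP$. Averaging over $s$ gives $W^\circ\gtrsim Y^2$.

*Step 4: $Y>y_0$.* Put $y_1=y_0/6$. Among $\mathcal S$ and its sections, choose one with $Y>y_1$ and the smallest number $n'$ of features. If $n'=2$, Step 1 applies. Otherwise we show that its $Y$ is at most $y_0$, so that Step 3 applies. In both cases $W^\circ\gtrsim1$. The argument follows Oppenheim's trickle-down method [14].

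Take a member of this section and put $\nu=\|N\|$. For any feature $l$, the covariance matrix of the other $\xi_i$ is their mean conditional covariance given $x_l$, plus $N_lN_l^T$. By minimality and $\mathbb E\operatorname{Var}(\xi_i\mid x_l)\le1$, the off-diagonal part of the first term has norm at most $y_1$. That of the second has norm at most $\nu^2$.

Setting row and column $l$ of $N$ to zero and averaging over $l$ gives $(1-2/n')N$. Hence $\nu\le3(y_1+\nu^2)$, which excludes $\nu\in(6y_1,1/6]$. But $\nu$ is continuous in $\theta$. It tends to 0 along $\theta=-s(1,\dots,1)$ as $s\to\infty$, because the variances have order $e^{-s}$ and the covariances are $O(e^{-2s})$. So $\nu\le6y_1=y_0$ everywhere. ∎

### G. Unequal dependencies

*Proof of Theorem 1.* Let $W'$ and $W'_=$ be the suprema when both classes belong to $\mathcal S_1$. By Theorems 2 and 3, both are $\asymp\min\{1,Y^2+Z\}$.

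Replace $P_2\in\mathcal S_2$ by the member of $\mathcal S_1$ with the same marginals. The NB rule is unchanged, and the error of every classifier changes by at most $\pi_2T$. Hence $W\le W'+2T$ and $W_=\ge W'_=-T$.

With equal priors and equal marginals in the two classes, NB is constant and $\Delta E$ is half the total variation distance. So $W_=\ge T/2$. Altogether,

$$(W'_=+T)/5\le W_=\le W\le W'+2T.$$

Since $T\le1$, this proves the theorem. ∎

## III. Pairwise dependencies between multiple binary features

### A. Measuring dependencies through $Q$

Call a structure *pairwise* if its partial $Q$ statistics do not depend on the values of the remaining features. Its members are the Ising models

$$P(x)\propto\exp\big(\theta\cdot x+\tfrac12x^TJx\big),$$

where $J$ is symmetric with zero diagonal. The partial $Q$ statistics form the matrix $\mathbf Q$ with entries $\tanh(J_{ij}/2)$. In this case the suprema in (2) can be evaluated up to constants.

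**Theorem 4.** For any two pairwise structures on $n$ binary features,

$$W_=\asymp W\asymp\min\big\{1,\ \|\mathbf Q_1\|^2+\|\mathbf Q_1\|_{\rm row}+\|\mathbf Q_1-\mathbf Q_2\|_F\big\}.$$

We use Theorem 1 of Eldan, Koehler and Zeitouni [10]. For a pmf on $\{\pm1\}^n$ proportional to $\exp(\frac12\sigma^TM\sigma+h\cdot\sigma)$ with $0\preceq M\prec I$, it states that

$$(1-\|M\|)\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid\sigma_i,\ i\ne j).$$

Put $\beta=\|J\|$ and $\nabla_jf=f|_{x_j=1}-f|_{x_j=0}$. Taking $M=(J+\beta I)/4$ gives

$$\operatorname{Var}f\le\mathbb E|\nabla f|^2\qquad\text{if }\beta\le1. \tag{15}$$

Below, $\beta_0\le1/2$ is a small absolute constant.

**Lemma 6.** If $\beta\le\beta_0$, every member satisfies $\|N-D^{1/2}JD^{1/2}\|\lesssim\beta^2$. Consequently $Y=\beta/4+O(\beta^2)$ and $Z=\|J\|_{\rm row}/4+O(\beta^2)$.

*Proof.* Let $s_i(x)$ be the probability of $x_i=1$ given the other features, and put $\tilde v_i=s_i(1-s_i)$. Then $\mathbb E\tilde v_i^2\le\mathbb E\tilde v_i\le v_i$. Taylor's formula for the logistic function gives

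$$\nabla_js_i=\tilde v_i\big(J_{ij}+O(J_{ij}^2)\big).$$

By (15),

$$\mathbb E(\tilde v_i-v_i)^2\le\operatorname{Var}s_i\lesssim\beta^2v_i. \tag{16}$$

For a unit vector $a$, let $F=\sum_ia_iv_i^{-1/2}\big(s_i-v_i(Jx)_i\big)$. Then

$$\nabla_jF=\sum_iJ_{ij}a_iv_i^{-1/2}(\tilde v_i-v_i)+O\Big(\sum_iJ_{ij}^2|a_i|v_i^{-1/2}\tilde v_i\Big).$$

The matrix $(J_{ij}^2)$ has row sums, and hence norm, at most $\beta^2$. So (15) and (16) give $\operatorname{Var}F\lesssim\beta^4$.

Let $b$ be a unit vector with support disjoint from that of $a$. Since $\operatorname{Cov}(x_i,x_j)=\operatorname{Cov}(s_i,x_j)$ for $i\ne j$,

$$a^TNb=a^TD^{1/2}JD^{1/2}(I+N)b+\operatorname{Cov}(F,b\cdot\xi).$$

By (4), $\|N-D^{1/2}JD^{1/2}\|\lesssim\beta\|N\|+\beta^2(1+\|N\|)$. For small $\beta$ this first gives $\|N\|\lesssim\beta$ and then the stated bound. The formulas for $Y$ and $Z$ follow because $v_i\le1/4$, with equality at uniform marginals. ∎

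Relations between total variation and the Frobenius norm for Ising models appear in [6, 7]. We need the following version, with matched marginals.

**Lemma 7.** Let $\|J_1\|\le\beta_0$, $\Gamma=J_2-J_1$ and $\lambda=\|\Gamma\|_F$. Then $T\gtrsim\min\{1,\lambda\}$. If also $\|J_2\|\le1$, then $T\le\lambda/2$.

*Proof.* Assume $\lambda>0$. Put $y=x-m$ and $H=\frac12y^T\Gamma y$, so that $\nabla H=\Gamma y$. Under any Ising model with marginals $m$ and interaction norm at most 1, two applications of (15) give

$$\operatorname{Var}H\le\mathbb E|\Gamma y|^2\le\lambda^2. \tag{17}$$

For the upper bound, follow the models with interactions $J_1+t\Gamma$, $0\le t\le1$, and fixed marginals $m$. The derivative of the log pmf is $H$ minus an affine function. It is orthogonal to all affine functions, because the marginals are fixed. Its $L^2$ norm is therefore at most $\lambda$, and integration gives $T\le\lambda/2$.

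For the lower bound take uniform marginals. By symmetry, $P_1\propto\exp(\frac12y^TJ_1y)$ and $P_2\propto P_1e^H$. All expectations below are under $P_1$. Put $r_i=x_i-s_i$ and $\Psi=r\cdot\Gamma y$. The identity $\mathbb E[r_if]=\mathbb E[\tilde v_i\nabla_if]$ gives $\mathbb E\Psi=0$ and

$$\mathbb E[\Psi H]=\sum_i\mathbb E\big[\tilde v_i(\Gamma y)_i^2\big]\ge(1/32-C\beta_0)\lambda^2.$$

Here we used (16), the bound $\mathbb E(\Gamma y)_i^2\ge|\Gamma_i|^2/8$, and the $L^4$ bound following (8). The last two apply because $Y\le1/2$ by Lemma 6.

The matrix $G$ with entries $G_{ji}=\nabla_jr_i=\mathbf 1\{i=j\}-\tilde v_i(J_1)_{ij}+O((J_1)_{ij}^2)$ has norm $\lesssim1$ at every $x$. The product rule gives

$$\nabla_j\Psi=(\Gamma r)_j+(G\Gamma y)_j\pm(G\Gamma)_{jj}.$$

Since $\mathbb Er=0$, (15) gives $\mathbb E|\Gamma r|^2\le\mathbb E\|G\Gamma\|_F^2\lesssim\lambda^2$. Hence $\operatorname{Var}\Psi\lesssim\lambda^2$, and the Cauchy–Schwarz inequality yields $\operatorname{Var}H\gtrsim\lambda^2$.

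For $|t|\le1/(2\lambda)$, (17) applies to the pmf proportional to $P_1e^{tH}$. So $\log\mathbb Ee^{tH}$ has second derivative at most $\lambda^2$ on this interval, which implies $\mathbb E(H-\mathbb EH)^4\lesssim\lambda^4$. By the Paley–Zygmund inequality, $|\log(P_2/P_1)|\ge c\lambda$ with probability at least $c$. Thus $T\gtrsim\min\{1,\lambda\}$. ∎

*Proof of Theorem 4.* If $\|J\|\le1$ or $\|\mathbf Q\|\le1/2$, expanding $\tanh$ and bounding row sums gives

$$\|J-2\mathbf Q\|\lesssim\min\{\|J\|,\|\mathbf Q\|\}^3.$$

Suppose first that $\|J_1\|\le\beta_0$. Lemma 6 gives $Y^2+Z\asymp\|\mathbf Q_1\|^2+\|\mathbf Q_1\|_{\rm row}$. We always have $\lambda\ge2\|\mathbf Q_1-\mathbf Q_2\|_F$. If $\|\mathbf Q_1-\mathbf Q_2\|_F$ is below a small constant, then also $\|J_2\|\le1$ and $\lambda\lesssim\|\mathbf Q_1-\mathbf Q_2\|_F$. Lemma 7 thus gives $T\asymp\min\{1,\|\mathbf Q_1-\mathbf Q_2\|_F\}$, and Theorem 1 applies.

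Suppose now that $\|J_1\|>\beta_0$. Then $\|\mathbf Q_1\|\gtrsim1$, so it suffices to show $Y\gtrsim1$. Take a smallest principal submatrix of $J_1$ with norm above $\beta_0/3$. It is the interaction matrix of a section. Either it is $2\times2$, or the averaging in Step 4 shows that its norm is at most $\beta_0$. By (3) or Lemma 6, respectively, $Y\gtrsim1$. ∎

### B. Results for four dependency patterns

Table I applies Theorem 4 to patterns in which every dependent pair has partial statistic $\pm Q$, with $0<Q<1$. The last row holds with probability tending to one, since a random symmetric sign matrix has norm $O(\sqrt n)$.

**TABLE I.** Order of the worst-case $\Delta E$. Each entry is capped at 1.

| Dependent pairs | Same pattern in both classes | Second class independent |
|---|---|---|
| Neighbours in a chain | $Q$ | $Q\sqrt n$ |
| One feature with all the others | $Q\sqrt n$ | $Q\sqrt n$ |
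| All pairs, equal signs | $Q^2n^2+Q\sqrt n$ | $Qn$ |
| All pairs, random signs | $Q\sqrt n$ | $Qn$ |

The table shows the following.

- Shared dependencies need not accumulate. A shared chain costs order $Q$ whatever its length. The same chain in one class alone can cost a constant once $n\ge1/Q^2$.
- Shared dependencies can cancel through their signs. At $Q=n^{-3/4}$, equal signs give a worst-case loss of constant order, while random signs give order $n^{-1/4}$. Hence no measure based only on the absolute values of the partial $Q$ statistics determines $W$ up to constants.
- Differences between the classes do not cancel in this way. If one class is independent, as assumed in [13], then $W\asymp\min\{1,\|\mathbf Q_1\|_F\}$ whatever the signs.
- Equal dependencies give no uniform protection when they are strong. For two features with a common $Q$, we have $W\asymp|Q|$, even as $|Q|\to1$.

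## IV. Conclusions

For two classes with strictly positive pmfs, the worst-case excess error of NB is determined up to absolute constants by $Y^2+Z+T$, capped at 1. For pairwise dependencies it can be read from three norms of the matrices of partial $Q$ statistics. This gives a precise form, for the excess error, to the suggestion in [13] that differences between dependencies matter more than their sizes. Differences accumulate over all pairs of features, whereas shared dependencies act only through the spectral norm and the largest row.

The results concern NB with the true marginals, and the constants have not been optimised. The lower bounds are attained at suitably chosen marginals, so a particular problem with strong dependencies may still have a small $\Delta E$. The theorems do not address the correlation between dependency and total accuracy observed in [13].
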